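# No Mixed Norm with Finite Exponents Characterizes Tree Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation classes of linear and $n$-term wavelet approximation are described by norms of Besov type. Baraniuk, DeVore, Kyriazis and Yu described those of tree approximation by a maximal function. We ask whether a maximal function is really needed. Consider any seminorm obtained by applying finitely many nested $L_s$ norms, $0<s<\infty$, to a linear image of the function. We prove that no such seminorm satisfies matching Jackson and Bernstein inequalities for tree approximation. Here the error is measured in the Besov space $B_p=B_p^0(L_p)$, $0<p<\infty$, or, for bounded wavelets, in $L_p$, $1\le p<\infty$. On functions with $m$ dyadic levels, the product of the two constants is at least $c_\epsilon(\log m)^{1/p-\epsilon}$, and in $B_p$ the exponent $1/p$ is sharp. In particular, these tree approximation classes are not isomorphic to subspaces of Besov or Triebel–Lizorkin spaces with finite indices.

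**AMS subject classification:** 41A17, 41A25, 41A46, 46B03, 46E35.

**Key Words:** tree approximation, approximation classes, Jackson and Bernstein inequalities, mixed norms, percolation.

## 1 Introduction

Approximation classes are usually identified by finding a smoothness norm that satisfies a Jackson inequality and a Bernstein inequality of the same order [DL, Chapter 7]. This succeeds for linear wavelet approximation, for free knot splines [Pe], and for $n$-term wavelet approximation [DJP]. In each case the norm is of the same kind. One applies linear operators to the function, such as differences or wavelet functionals, and then takes a few nested $L_s$ norms.

For tree approximation no such norm is known. Besov spaces give direct theorems [CDDD], but the direct and inverse theorems for this and related adaptive methods leave a gap [BDDP], [GM], [Ga]. The exact characterization in [BDKY] is of another kind: it takes a supremum of averages of the wavelet coefficients over all subtrees. The near best algorithms of [BD] also rest on a nonlinear modification of the local errors.

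It is natural to ask whether the right modulus of smoothness has simply not been found. We show that it does not exist. We allow arbitrary linear operators, arbitrary measures, and any fixed number of nested norms with finite exponents. For the error norms considered in [BDKY] we also determine, up to an arbitrarily small loss in the exponent, how close such a formula can come. The earlier comparisons that we know concern particular norms: the smoothness spaces in the papers above, and the two hierarchical norms studied in [YB].

The proof tests a given norm on random sets of wavelets generated by percolation. That second moments govern percolation on trees goes back to Lyons [Ly]; see [BPP] for a proof that reads the tree from left to right. We combine this idea with the entropy function of a Banach lattice (see [K2]) and the lattice maximal inequality. This gives a formula for every mixed norm of a percolation set. We then construct random sets that mixed norms cannot separate, although tree approximation does.

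Section 2 states the results. Sections 3–5 treat percolation, and Sections 6 and 7 return to approximation.

## 2 Main results

We use the setting of [BDKY]. Fix compactly supported biorthogonal wavelets on $\mathbb R^d$, indexed by the dyadic cubes of side at most 1. Let $a_I(f)$ be the $\ell_p$ norm of the $L_p$-normalized coefficients of $f$ attached to the cube $I$, and put
$$\|f\|_{B_p}:=\Big(\sum_I a_I(f)^p\Big)^{1/p}.$$
A *tree* is a set of these cubes that contains the parent of each of its members of side less than 1. Let $\Sigma_n^t$ be the set of wavelet sums supported on a tree with at most $n$ nodes.

Throughout, $X$ is either $B_p$ with $0<p<\infty$, or $L_p$ with $1\le p<\infty$. In the second case we assume that the wavelets and their duals are bounded. We put
$$t_n(f):=\inf_{g\in\Sigma_n^t}\|f-g\|_X,\qquad 
\|f\|_{\mathcal A^\alpha_q(X,tree)}:=\big\|\big((n+1)^{\alpha-1/q}t_n(f)\big)_{n\ge0}\big\|_{\ell_q},$$
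where $\alpha>0$ and $0<q\le\infty$. We always write $1/\tau:=\alpha+1/p$.

The maximal functions of [BDKY] are
$$\tilde b_I(f):=\sup_{\mathcal T_I}\Big(\frac1{\#\mathcal T_I}\sum_{J\in\mathcal T_I}a_J(f)^p\Big)^{1/p},\qquad b_I(f):=\inf_{J\supseteq I}\tilde b_J(f),$$
where $\mathcal T_I$ runs over the finite connected subtrees with root $I$.

**Theorem 2.1** ([BDKY]) *For $0<p<\infty$ and $\alpha,q>0$, we have $\|f\|_{\mathcal A^\alpha_q(B_p,tree)}\asymp\|(b_I(f))\|_{\ell_{\tau,q}}$.*

By a *mixed norm space* we mean
$$E=L_{s_1}\big(\mu_1;L_{s_2}(\mu_2;\cdots L_{s_r}(\mu_r)\cdots)\big),\qquad 0<s_1,\dots,s_r<\infty,$$
with arbitrary measures $\mu_i$. Besov and Triebel–Lizorkin spaces with finite indices are isomorphic to subspaces of such spaces. So are the Lorentz spaces $\ell_{\tau,q}$, $q<\infty$, which describe $n$-term approximation (see §7).

Let $W_m$ be the span of the wavelets indexed by the subcubes of $[0,1]^d$ of side at least $2^{-m}$. For a linear map $U:W_m\to E$, consider the Jackson and Bernstein inequalities
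$$t_n(f)\le C_{\rm J}\,(n+1)^{-\alpha}\|Uf\|_E,\qquad f\in W_m,\ n\ge0,\tag{2.1}$$
$$\|Uf\|_E\le C_{\rm B}\,n^\alpha\|f\|_X,\qquad f\in W_m\cap\Sigma_n^t,\ n\ge1.\tag{2.2}$$
The following is our main result.

**Theorem 2.2** *Let $\alpha,\epsilon>0$ and $m\ge2$. If $E$ is a mixed norm space and a linear map $U:W_m\to E$ satisfies (2.1) and (2.2), then*
$$C_{\rm J}C_{\rm B}\ge c\,(\log m)^{1/p-\epsilon}.$$
*The constant $c>0$ depends only on $\alpha,\epsilon,p$, the exponents $s_1,\dots,s_r$, and the wavelet basis.*

In $B_p$, the exponent $1/p$ cannot be increased, and a single infinite exponent removes the obstruction. For $J\subseteq I$, let $\delta(I,J)$ be the number of generations from $I$ to $J$, and put
$$\eta_I(f):=\Big(\sum_{J\subseteq I}\frac{a_J(f)^p}{1+\delta(I,J)}\Big)^{1/p}.$$

**Theorem 2.3** *Let $X=B_p$ and $m\ge2$.*

*(i) The norm $\|(\eta_I(f))\|_{\ell_\tau}$, which is of type $\ell_\tau(\ell_p)$, satisfies (2.1) and (2.2) with $C_{\rm J}C_{\rm B}\le C(\log m)^{1/p}$.*

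*(ii) The norm $\|(\tilde b_I(f))\|_{\ell_\tau}$, which is of type $\ell_\tau(\ell_\infty(\ell_p))$, satisfies them with $C_{\rm J}C_{\rm B}\le C$.*

*Here $C$ does not depend on $m$.*

Theorem 2.2 has the following consequences for the approximation classes.

**Corollary 2.4** *(i) No class $\mathcal A^\alpha_q(X,tree)$ is isomorphic to a subspace of a mixed norm space.*

*(ii) Let $U_1,U_2,\dots$ be linear maps from the finite wavelet sums into one mixed norm space $E$. If $q<\infty$, the equivalence*
$$\|f\|_{\mathcal A^\alpha_q(X,tree)}\asymp\big\|(\|U_if\|_E)_i\big\|_{\ell_{\tau,q}}\tag{2.3}$$
*fails for every $\alpha>0$. If $q=\infty$, it holds for at most two values of $\alpha$.*

## 3 Notation and properties of percolation

We write $H$ for Shannon entropy, with natural logarithms.

Let $\mathcal Z$ be a finite set. A *scheme* on $\mathcal Z$ consists of maps $C_0,\dots,C_N$ on $\mathcal Z$ and a weight $\pi$ on their values. The maps have disjoint ranges, $C_0$ is constant, and $C_\ell(z)$ determines $C_{\ell-1}(z)$. Their values are therefore the vertices of a rooted tree. We require
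$$\pi(C_0)=1,\qquad 0<\pi(C)\le\tfrac12\pi(\hat C),$$
where $\hat C$ is the parent of $C$. We write $z\in C$ if $C=C_\ell(z)$ for some $\ell$.

Give each vertex $C$ other than the root an independent coin $\xi_C$, equal to 1 with probability $\pi(C)/\pi(\hat C)$ and to 0 otherwise. Let $P$ be the law of $\xi=(\xi_C)$. A vertex is *reached* if all coins on the path from the root to it equal 1. Let $B_z$ be the event that $C_N(z)$ is reached. It is an atom of the $\sigma$-algebra $\mathcal G_z$ generated by the coins on that path.

For $v\ge0$ on $\mathcal Z$, put
$$v(C):=\sum_{z\in C}v_z,\qquad Z_v:=\sum_z v_z\frac{1_{B_z}}{P(B_z)}.$$
If $C$ is the last common vertex of $z$ and $z'$, then $P(B_z\cap B_{z'})=P(B_z)P(B_{z'})/\pi(C)$. Hence
$$\mathbb EZ_v^2=v(C_0)^2+\sum_{C\ne C_0}\Big(\frac1{\pi(C)}-\frac1{\pi(\hat C)}\Big)v(C)^2 ,$$
and so
$$\frac12\sum_C\frac{v(C)^2}{\pi(C)}\le\mathbb EZ_v^2\le\sum_C\frac{v(C)^2}{\pi(C)}.\tag{3.1}$$

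We use the lattice maximal inequality of Bourgain and Rubio de Francia ([Bo], [Ru]; see [VY] for general filtrations). It states that if
$$L=L_{s_0}\big(P;\ell_{s_1}(\cdots\ell_{s_k})\big),\qquad 1<s_i<\infty,$$
then $\|\sup_n|\mathbb E[g\mid\mathcal F_n]|\|_L\le C\|g\|_L$ for every filtration. The supremum is taken coordinatewise, and $C$ depends only on the exponents.

**Lemma 3.1** *The operator $Mg:=\max_z\mathbb E[\,|g|\mid\mathcal G_z]$ is bounded on $L$, with a bound depending only on the exponents. Its norm on $L_2(P)$ is at most 4.*

**Proof:** Draw the tree in the plane. List its vertices in depth first order, parents before children, once from left to right and once from right to left. The vertices that come no later than $C_N(z)$ in both lists are exactly those on its path.

Since the coins are independent, $\mathbb E[\,\cdot\mid\mathcal G_z]$ is the product of two conditional expectations, one from the filtration of each list. Apply the maximal inequality twice. On $L_2(P)$, use Doob's constant 2. □

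For a probability $\nu$ on $\mathcal Z$, put $D(\nu):=\mathbb E[Z_\nu\log Z_\nu]$ and
$$\mathcal J(\nu):=\max_\lambda\Big\{\mathbb E\log\frac1{\pi(C_\lambda)}-H(C_\lambda)+2H(\lambda\mid z)\Big\}.$$
Here $z$ has law $\nu$, $C_\lambda=C_\lambda(z)$, and the maximum is over all random levels $\lambda\in\{0,\dots,N\}$ defined jointly with $z$.

**Lemma 3.2** *We have $0\le\mathcal J(\nu)-D(\nu)\le\log32$.*

**Proof:** We consider vectors $v\ge0$ with the same support as $\nu$. Let $\Phi_1$ be the supremum of $\sum\nu_z\log(v_z/\nu_z)$ subject to $\mathbb EZ_v^2\le1$. Let $\Phi_2$ be its supremum subject to $\sum v(C)^2/\pi(C)\le1$. By (3.1),
$$\Phi_2\le\Phi_1\le\Phi_2+\tfrac12\log2.$$
It therefore suffices to show that
$$-\tfrac12D(\nu)-\log4\le\Phi_1\le-\tfrac12D(\nu),\qquad \Phi_2=-\tfrac12\mathcal J(\nu).\tag{3.2}$$

Write $Z=Z_\nu$. Jensen's inequality for the law $\nu_zP(\xi\mid B_z)$ gives
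$$\sum_z\nu_z\log\frac{v_z}{\nu_z}+\frac12D(\nu)\le\log\mathbb E[Z_vZ^{1/2}]\le\log\|Z_v\|_2 .$$
This is the upper bound for $\Phi_1$.

For the lower bound, take $v_z:=\nu_z\mathbb E[Z^{-1/2}\mid B_z]$. By Jensen's inequality, $\sum\nu_z\log(v_z/\nu_z)\ge-\frac12D(\nu)$. Moreover,
$$Z_v=\sum_z\mathbb E[h_z\mid\mathcal G_z],\qquad h_z:=\frac{\nu_z1_{B_z}}{P(B_z)}Z^{-1/2},\qquad \sum_zh_z=Z^{1/2}.$$
Hence $\mathbb E[Z_vg]\le\mathbb E[Z^{1/2}Mg]\le4\|g\|_2$ for every $g$. Thus $\|Z_v\|_2\le4$, which gives the lower bound.

Now let $v$ be admissible for $\Phi_2$. Let $\gamma$ be the joint law of $(C,z)$, where $C=C_\lambda(z)$ for some random level $\lambda$. Jensen's inequality gives
$$\mathbb E\log\frac{v(C)^2}{\pi(C)\gamma(C)}\le0,\qquad \mathbb E\log\frac{v_z}{v(C)\gamma(z\mid C)}\le0 .$$
Add the first inequality to twice the second, and use $\gamma(z\mid C)=\nu_z\gamma(C\mid z)/\gamma(C)$. The result is
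$$2\sum_z\nu_z\log\frac{v_z}{\nu_z}+\mathbb E\log\frac1{\pi(C)}-H(C)+2H(\lambda\mid z)\le0 .$$
If $v$ attains $\Phi_2$, the Lagrange condition says that $\gamma(C,z):=v_zv(C)/\pi(C)$, $z\in C$, has marginal $\nu$. For this $\gamma$ both inequalities are equalities. This proves (3.2). □

## 4 Mixed norms of percolation sets

Fix exponents $0<s_0,\dots,s_k<\infty$ and finite sets $\Omega_1,\dots,\Omega_k,\Theta$. For $\omega\in\Omega:=\Omega_1\times\dots\times\Omega_k$, write
$$x:=\omega_k,\qquad Y_i:=(\omega_1,\dots,\omega_i),$$
with $Y_0$ constant.

Let $\sigma$ be a scheme on $\mathcal Z=\Omega_k\times\Theta$, whose points we write as $z=(x,\theta)$. It defines the random set
$$A:=\{x:\ B_{(x,\theta)}\text{ occurs for some }\theta\}.$$
For a function $w\ge0$ on $\Omega$, not identically zero, put
$$\mathcal N_\sigma:=\|w(\omega)1_A(x)\|_L,\qquad L:=L_{s_0}\big(P;\ell_{s_1}(\Omega_1;\cdots\ell_{s_k}(\Omega_k)\cdots)\big).$$

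Let $Q$ be a probability on $\{w>0\}\times\Theta$. We define
$$V_0(Q):=\mathbb E\log w+\sum_{i=1}^k\frac1{s_i}H(\omega_i\mid Y_{i-1}),$$
$$\mathcal J_i^\sigma(Q):=\max_\lambda\Big\{\mathbb E\log\frac1{\pi(C_\lambda)}-H(C_\lambda\mid Y_i)+2H(\lambda\mid z,Y_i)\Big\},$$
where $\lambda$ is any random level defined jointly with $(\omega,\theta)$. Thus $\mathcal J_i^\sigma(Q)$ is the mean of $\mathcal J$ over the conditional laws of $z$ given $Y_i$. Finally, put $\beta_i:=1/s_i-1/s_{i+1}$ for $i<k$, and $\beta_k:=1/s_k$.

**Proposition 4.1** *With an error depending only on the exponents,*
$$\log\mathcal N_\sigma=\sup_Q\Big\{V_0(Q)-\sum_{i=0}^k\beta_i\mathcal J_i^\sigma(Q)\Big\}+O(1).$$

**Proof:** Replacing $w$ by $w^\rho$ and each $s_i$ by $s_i/\rho$ multiplies both main terms by $\rho$. So we may assume that all $s_i>1$.

Given $Q$, let $\tilde Q(\omega,\theta,\xi):=Q(\omega,\theta)P(\xi\mid B_z)$, and put
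$$\varphi_0:=\frac{\tilde Q(\xi)}{P(\xi)},\qquad\varphi_i:=\tilde Q(\omega_i\mid\xi,Y_{i-1}),\qquad g:=\prod_{i=0}^k\varphi_i^{1/s_i},\qquad g':=\prod_{i=0}^k\varphi_i^{1-1/s_i}.$$
Then $g$ has norm 1 in $L$ and $g'$ has norm 1 in its dual. Their product is the density of $(\xi,\omega)$.

Let $D_i$ be the mean relative entropy, with respect to $P$, of the law of $\xi$ given $Y_i$. This law has density $Z_\nu$, where $\nu$ is the law of $z$ given $Y_i$. So $D_i=\mathcal J_i^\sigma(Q)+O(1)$ by Lemma 3.2. The chain rule gives
$$H(\omega_i\mid\xi,Y_{i-1})=H(\omega_i\mid Y_{i-1})-(D_i-D_{i-1}).$$
Consequently,
$$\mathbb E_{\tilde Q}\log\frac wg=V_0(Q)-\sum_{i=0}^k\beta_iD_i .\tag{4.1}$$
It remains to compare the left side of (4.1) with $\log\mathcal N_\sigma$.

Under $\tilde Q$ we have $x\in A$ almost surely. By the inequalities of Jensen and Hölder, the left side of (4.1) is at most
$$\log\langle w1_A,g'\rangle\le\log\mathcal N_\sigma .$$

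For the converse, give functions $u$ on $\Omega\times\Theta$ the lattice norm
$$|||u|||:=\big\|\max_\theta|u(\omega,\theta)|\,1_{B_{(x,\theta)}}\big\|_L .$$
Then $|||w|||=\mathcal N_\sigma$. Let $\phi\ge0$ be a norming functional for $w$, and take $Q:=\phi w/\mathcal N_\sigma$.

Form $g$ for this $Q$, and put $u(\omega,\theta):=\mathbb E_P[g(\cdot,\omega)\mid B_z]$. Lemma 3.1 gives $|||u|||\le\|Mg\|_L\le C$. Therefore
$$\mathbb E_{\tilde Q}\log\frac gw\le\log\mathbb E_Q\frac uw\le\log\frac{\langle\phi,u\rangle}{\mathcal N_\sigma}\le\log\frac C{\mathcal N_\sigma}.\qquad\square$$

## 5 Comparison of percolation schemes

Let $K\ge9$ and $N\ge K$ be integers, and put $R:=N^K$. From now on, $\Omega_k$ is the set of words of length $N$ in an alphabet of $R^4$ letters, and $\Theta:=\{1,\dots,N-1\}$. We write $x^\ell$ for the prefix of $x$ of length $\ell$. We use two kinds of schemes.

* For $S\subseteq\Theta$, the *homogeneous scheme* $S$ has
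$$C_\ell=x^\ell,\qquad \pi(C_\ell)=R^{-2\ell+1_S(\ell)}.$$
* The *marked scheme* $*$ has
$$C_\ell=\big(x^\ell,\min(\theta,\ell+1)\big),\qquad\pi(C_\ell)=R^{-2\ell+1_{\{\theta=\ell\}}}.$$

In all of them, each coin equals 1 with probability at most $1/R$.

Think of $\pi=R^{-2\ell}$ as the base density, and call a level *dense* when it is $R$ times larger. In a homogeneous scheme, every word is dense at all levels of $S$. In the marked scheme, each dense level $\theta$ has its own family of words. This makes $A$ about $N$ times larger. The next proposition says that a mixed norm which responds strongly to dense levels does not detect this factor.

**Proposition 5.1** *Let $\alpha,\epsilon>0$. There are $K$ and $N_0$, depending only on $\alpha,\epsilon,s_0,\dots,s_k$, such that for all $N\ge N_0$ and all $w$,*
$$\mathcal N_*\le\max\Big\{R^\alpha\mathcal N_\emptyset,\ N^\epsilon\max_{S\subseteq\Theta}\mathcal N_S\Big\}.$$

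**Proof:** Assume that $\mathcal N_*>R^\alpha\mathcal N_\emptyset$. All implied constants below depend only on $\alpha$ and the exponents. Use Proposition 4.1 to fix $Q$ such that
$$\log\mathcal N_*=V_0-\sum_i\beta_i\mathcal J_i^*+O(1),\tag{5.1}$$
where $V_0=V_0(Q)$ and $\mathcal J_i^*=\mathcal J_i^*(Q)$.

*Step 1: two estimates.* A *pattern* is a sequence $e=(e_0,\dots,e_N)$ of functions of $(\omega,\theta)$ with values in $\{0,1\}$. For a random level $\lambda$, put
$$F_i(\lambda,e):=\mathbb E[2\lambda-e_\lambda]\log R-H(x^\lambda\mid Y_i)+2H(\lambda\mid z,Y_i),\qquad J_i[e]:=\max_\lambda F_i(\lambda,e).$$
Note that the word $x^\lambda$ determines $\lambda$.

The homogeneous scheme $S$ has pattern $e_\ell=1_S(\ell)$, and $\mathcal J_i^S=J_i[e]$. The marked scheme has pattern $e^*_\ell:=1_{\{\theta=\ell\}}$, and
$$\mathcal J_i^*=\max_\lambda\Big\{F_i(\lambda,e^*)-H\big(\min(\theta,\lambda+1)\mid x^\lambda,Y_i\big)\Big\}.\tag{5.2}$$
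The last entropy lies between 0 and $\log N$.

Introduce the random variables
$$u_{i,\ell}:=\log Q(x^\ell\mid Y_i)+2\ell\log R .$$
Let $\kappa_\ell$ be the conditional probability that $\lambda=\ell$, given $(x^\ell,Y_i)$. Since $\mathbb E[1/\kappa_\lambda]\le N+1$, we have $0\le\mathbb E\log(1/\kappa_\lambda)\le\log(N+1)$. Also $H(\lambda\mid z,Y_i)\le\log(N+1)$. Hence
$$\begin{aligned}F_i(\lambda,e)&=\mathbb E[u_{i,\lambda}-e_\lambda\log R]+O(\log N),\\ J_i[e]&=\mathbb E\max_\ell\,(u_{i,\ell}-e_\ell\log R)+O(\log N).\end{aligned}\tag{5.3}$$

Next, let $\iota$ be a function of $(\omega,\theta)$ with at most $n$ values. Assign a scheme $\sigma_\iota$ to each value, and let $e$ be the pattern that agrees with that of $\sigma_\iota$. Apply Proposition 4.1 to $\sigma_\iota$ and the conditional law of $Q$ given $\iota$, and average over $\iota$.

The maxima over $\lambda$ may be taken separately for each value of $\iota$. Conditioning on $\iota$ changes each entropy by at most $\log n$. So, if all the $\sigma_\iota$ are homogeneous,
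$$\mathbb E\log\mathcal N_{\sigma_\iota}\ge V_0-\sum_i\beta_iJ_i[e]-O(\log2n).\tag{5.4}$$
If some of them are marked, (5.4) holds with a further error $O(\log N)$, by (5.2).

*Step 2: the level $\theta$ stands out.* Put $\mu:=\sqrt K\log N$. Let $G$ be the event that, for some $j\in\{0,\dots,k\}$,
$$u_{j,\theta}>\max_{\ell\ne\theta}u_{j,\ell}+2\mu .\tag{5.5}$$
Apply (5.4) with the marked scheme on $G$ and the scheme $\emptyset$ on $G^c$.

On $G^c$, the quantities $\max_\ell u_{i,\ell}$ and $\max_\ell(u_{i,\ell}-e^*_\ell\log R)$ differ by at most $2\mu$, for every $i$. So (5.1)–(5.3) give
$$Q(G)\log\mathcal N_*+Q(G^c)\log\mathcal N_\emptyset\ge\log\mathcal N_*-O(\mu).$$
By our assumption, $Q(G^c)\,\alpha K\log N=O(\mu)$. That is,
$$Q(G^c)=O(K^{-1/2}).$$

*Step 3: the mark carries little entropy.* We claim that, for every $i$,
$$0\le J_i[e^*]-\mathcal J_i^*\le O(1+K^{-1/2}\log N).\tag{5.6}$$
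The left inequality follows from (5.2). For the right one, let $\lambda$ attain $J_i[e^*]$.

By (5.3), the nonnegative variable
$$\max_\ell(u_{i,\ell}-e^*_\ell\log R)-(u_{i,\lambda}-e^*_\lambda\log R)$$
has mean $O(\log N)$. So, outside an event of probability $O(K^{-1/2})$,
$$\lambda\ne\theta\quad\Longrightarrow\quad u_{i,\lambda}\ge\max_{\ell\ne\theta}u_{i,\ell}-\mu .\tag{5.7}$$

For $j>i$ and $\ell<\ell'$, the ratio
$$\frac{Q(x^{\ell'}\mid x^\ell,Y_i)}{Q(x^{\ell'}\mid x^\ell,Y_j)}$$
has mean at most 1. So, outside an event of probability at most $k(N+1)^2e^{-\mu}=O(K^{-1/2})$, we have for all such $j,\ell,\ell'$
$$u_{i,\ell'}-u_{i,\ell}\le u_{j,\ell'}-u_{j,\ell}+\mu .\tag{5.8}$$

Suppose that (5.7) and (5.8) hold, that (5.5) holds with index $j$, and that $\theta<\lambda$. If $j\le i$, then $\theta$ is the unique maximizer of $\ell\mapsto u_{j,\ell}$ on $\{0,\dots,\lambda\}$. If $j>i$, then (5.5), (5.8) and (5.7) give
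$$u_{i,\theta}>u_{i,\lambda}+\mu\ge\max_{\ell\ne\theta}u_{i,\ell},$$
so $\theta$ is the unique maximizer of $\ell\mapsto u_{i,\ell}$ on $\{0,\dots,\lambda\}$.

The numbers $u_{j,\ell}$ with $j\le i$ and $\ell\le\lambda$ are determined by $(x^\lambda,Y_i)$. Therefore $(x^\lambda,Y_i)$ determines a list of at most $k+3$ values that contains $\min(\theta,\lambda+1)$ with probability $1-O(K^{-1/2})$. The list consists of $\lambda$, $\lambda+1$, and the maximizers just described.

By Fano's inequality, the entropy in (5.2) is at most
$$\log2+\log(k+3)+O(K^{-1/2})\log N .$$
This proves (5.6).

*Step 4: passing to homogeneous schemes.* Color the elements of $\Theta$ independently and uniformly with $K^2$ colors, and call the coloring $\chi$. Put $\iota:=\chi(\theta)$, and let $\sigma_\iota$ be the homogeneous scheme $\chi^{-1}(\iota)$.

The resulting pattern satisfies $e^\chi\ge e^*$, so $J_i[e^\chi]\le J_i[e^*]$. A level other than $\theta$ has the color of $\theta$ with probability at most $K^{-2}$. Testing $J_i[e^\chi]$ with the level $\lambda$ that attains $J_i[e^*]$, we obtain
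$$\mathbb E_\chi\big|J_i[e^*]-J_i[e^\chi]\big|\le K^{-2}\log R=K^{-1}\log N .$$
Now average (5.4) over $\chi$, and use (5.6) and (5.1). This gives
$$\max_S\log\mathcal N_S\ge\log\mathcal N_*-O(\log K+K^{-1/2}\log N).$$
Choosing first $K$ and then $N_0$ large, we make the error at most $\epsilon\log N$. □

## 6 Proof of Theorem 2.2

We may assume that $\epsilon<1/p$. Apply Proposition 5.1 with $k=r+1$ and the exponents
$$s_0=\tau,\quad s_1,\dots,s_r,\quad s_k=2 .$$
Take $N$ large, and suppose that $m\ge R^{2N}$. The constants in $\lesssim$ and $\asymp$ do not depend on $N$, $m$, $U$ or the measures.

**Placing the words in the dyadic tree.** Put
$$h:=\lceil4\log_2R\rceil\le R,\qquad L_\ell:=R^{2(N-\ell)+1}.$$
Assign the cube $[0,1]^d$ to the empty word. Suppose that a word $y$ of length $\ell-1$ has been assigned the cube $I_y$. Choose $R^4$ distinct cubes lying $h$ generations below $I_y$, one for each extension $y'$ of $y$ by a letter. Below each of them, choose a *chain* of $L_\ell$ further cubes, each a child of the preceding one. Let $I_{y'}$ be the last cube of this chain.

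Chains of distinct words are disjoint. The cubes $I_x$, $x\in\Omega_k$, all belong to the generation $\sum_\ell(h+L_\ell)\le R^{2N}$.

Let $\psi_x$ be one of the $L_p$-normalized wavelets attached to $I_x$, and put $f_A:=\sum_{x\in A}\pm\psi_x$. For every choice of signs, and every $g$ supported on a tree $\mathcal T$,
$$\|f_A\|_X^p\lesssim\#A,\qquad\|f_A-g\|_X^p\gtrsim\#\{x\in A:I_x\notin\mathcal T\}.\tag{6.1}$$
For $B_p$ this is clear. For $L_p$ it holds because the wavelets of one generation have boundedly overlapping supports, and so do their duals.

**Reduction to Section 4.** Take independent random signs. Kahane's inequality holds in quasi-Banach spaces [K1]. Applying it together with Fubini's theorem, one exponent at a time, gives
$$\big(\mathbb E_\pm\|Uf_A\|_E^\tau\big)^{1/\tau}\asymp\Big\|\Big(\sum_{x\in A}|U\psi_x|^2\Big)^{1/2}\Big\|_E .$$
By (2.1), each $U\psi_x$ is nonzero. Approximate these finitely many functions by linear combinations of indicators of product sets, and absorb the measures of the atoms into the values. We obtain finite sets $\Omega_1,\dots,\Omega_r$ and a function $w$ such that, for every scheme $\sigma$,
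$$\mathcal N_\sigma\asymp\big(\mathbb E\|Uf_A\|_E^\tau\big)^{1/\tau}.\tag{6.2}$$
The expectation is now over both the coins and the signs. We put
$$n_*:=NR^{2N+2},\qquad\Gamma:=n_*^\alpha R^{2N/p}.$$

**Homogeneous schemes.** The expected number of reached words of length $\ell$ is $R^{2\ell+1_S(\ell)}$. In particular, $\mathbb E\#A=R^{2N}$. The function $f_A$ is supported on a tree with
$$n\le1+2\sum_{\ell=1}^NL_\ell\,\#\{\text{reached words of length }\ell\}$$
nodes. So $\mathbb En\le3n_*$, and $\mathbb En\le3n_*/R$ if $S=\emptyset$.

Since $\alpha\tau+\tau/p=1$, Hölder's inequality together with (2.2), (6.1) and (6.2) gives
$$\mathcal N_S\lesssim C_{\rm B}\Gamma,\qquad\mathcal N_\emptyset\lesssim C_{\rm B}R^{-\alpha}\Gamma .\tag{6.3}$$

**The marked scheme.** Consider a vertex $(y,\theta)$ at level $\theta$. Given that it is reached, its reached descendants form a branching process with binomial offspring. The offspring mean is $R$ in the first generation and $R^2$ afterwards. The number of reached leaves below it therefore has mean
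$$R^{2(N-\theta)-1}=L_\theta/R^2,$$
and variance at most $2/R$ times the square of this mean.

Call such a vertex *full* if it is reached and has at least $L_\theta/(2R^2)$ reached leaves below it. By Chebyshev's inequality, a reached vertex of this kind is full with probability at least $1/2$.

Let $\Lambda$ be the sum of $L_\theta$ over all full vertices. For each $\theta$, the expected number of reached vertices $(y,\theta)$ at level $\theta$ is $R^{2\theta+1}$. Hence
$$\mathbb E\Lambda\ge\tfrac12(N-1)R^{2N+2}.$$

Let $\Delta$ be the number of pairs of distinct reached leaves that have the same word $x$. The last coin of a leaf belongs to no other leaf, and equals 1 with probability at most $R^{-2}$. So $\mathbb E\Delta\le N^2R^{2N-2}$. It follows that
$$\Lambda':=(\Lambda-4R^2\Delta)_+\qquad\text{satisfies}\qquad\mathbb E\Lambda'\gtrsim n_* .$$

Let $\mathcal T$ be a tree with at most $\Lambda/2$ nodes. If it contains $I_y$, it contains the whole chain of $y$. Distinct full vertices have distinct words, and so have disjoint chains. Hence the full vertices with $I_y\notin\mathcal T$ account for at least half of $\Lambda$.

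There are at least $\Lambda/(4R^2)$ reached leaves below these vertices. They contain at least $\Lambda'/(4R^2)$ distinct words $x$, and $I_x\notin\mathcal T$ for each of them. By (6.1) and (2.1), with $n=\lfloor\Lambda/2\rfloor$,
$$C_{\rm J}\|Uf_A\|_E\gtrsim\Lambda^\alpha(\Lambda'/R^2)^{1/p}\ge R^{-2/p}(\Lambda')^{1/\tau}.$$
Taking the expectation of the $\tau$-th power and using (6.2), we obtain
$$C_{\rm J}\,\mathcal N_*\gtrsim R^{-2/p}n_*^{1/\tau}=N^{1/p}\,\Gamma .\tag{6.4}$$

**Conclusion.** Inserting (6.3) and (6.4) into Proposition 5.1 gives
$$C_{\rm J}C_{\rm B}\gtrsim N^{1/p-\epsilon}.$$
For large $m$, choose the largest $N$ with $N^{2KN}\le m$. Then $N\gtrsim\log m/\log\log m$, and the theorem follows with $2\epsilon$ in place of $\epsilon$. For bounded $m$, it follows from $C_{\rm J}C_{\rm B}\ge1$, which we get by testing (2.1) and (2.2) on a wavelet attached to $[0,1]^d$. □

**Remark 6.1** The wavelets entered only through (6.1) and the fact that $f_A$ is supported on any tree containing the cubes $I_x$, $x\in A$. The same bound therefore holds in $L_p([0,1]^d)$, $0<p<\infty$, for piecewise polynomials of fixed degree on dyadic partitions obtained by $n$ subdivisions. One takes for $W_m$ the span of the corresponding Haar functions, and for $\mathcal T$ the tree of subdivided cubes.

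## 7 Proofs of Theorem 2.3 and Corollary 2.4

**Proof of Theorem 2.3:** A subtree with root $I$ that contains $J$ has at least $1+\delta(I,J)$ nodes. Hence $b_I\le\tilde b_I\le\eta_I$. By Theorem 2.1, both norms satisfy (2.1) with $C_{\rm J}$ independent of $m$.

Let $f\in W_m$ be supported on a tree with $n$ nodes. Then $\eta_I$ and $\tilde b_I$ vanish off this tree. Moreover,
$$\sum_I\eta_I(f)^p\le\big(1+\log(m+1)\big)\|f\|_{B_p}^p ,$$
and Hölder's inequality gives (i).

For (ii), fix $\rho>0$. Take a largest cube with $\tilde b_I>\rho$, and a subtree rooted there on which the average of $a_J^p$ exceeds $\rho^p$. Repeat this with the cubes of $\{\tilde b_I>\rho\}$ that are not yet covered. The chosen subtrees are disjoint, so
$$\#\{I:\tilde b_I>\rho\}\le\min\big(n,\ \rho^{-p}\|f\|_{B_p}^p\big).$$
Since $\tau<p$, integration in $\rho$ gives $\|(\tilde b_I)\|_{\ell_\tau}\le Cn^\alpha\|f\|_{B_p}$. □

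**Proof of Corollary 2.4:** The quasi-norm of $\mathcal A^\alpha_q(X,tree)$ satisfies the Jackson and Bernstein inequalities with constants independent of $m$. So (i) follows from Theorem 2.2.

For (ii) with $q<\infty$, we use the standard description of Lorentz norms by random selection. Choose $0<u<\tau<v<\infty$. Let $\zeta_{j,i}\in\{0,1\}$ be independent, with mean $2^{-j}$. For a scalar sequence $c$ with decreasing rearrangement $c^*$, put
$$G_j:=\big(\mathbb E\|(\zeta_{j,i}c_i)_i\|_{\ell_v}^u\big)^{1/u},\qquad j\ge0 .$$
Treating the $2^j$ largest entries separately from the others, we get
$$c^*_{2^j}\lesssim G_j\lesssim\Big(2^{-j}\sum_{i\le2^j}(c_i^*)^u\Big)^{1/u}+\Big(2^{-j}\sum_{i>2^j}(c_i^*)^v\Big)^{1/v}.$$
By Hardy's inequalities, $\|(2^{j/\tau}G_j)_j\|_{\ell_q}\asymp\|c\|_{\ell_{\tau,q}}$. So the right side of (2.3) is equivalent to the norm of a linear image of $f$ in $\ell_q(L_u(\ell_v(E)))$. Theorem 2.2 now applies.

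Finally, let $q=\infty$, and suppose that (2.3) holds for $\alpha_0<\alpha<\alpha_1$. Write $\alpha=(1-\vartheta)\alpha_0+\vartheta\alpha_1$, and put $c_i:=\|U_if\|_E$. Then
$$\|c\|_{\ell_{\tau,\infty}}\le\|c\|_{\ell_\tau}\lesssim\|c\|_{\ell_{\tau_0,\infty}}^{1-\vartheta}\|c\|_{\ell_{\tau_1,\infty}}^{\vartheta}.$$
For the map $f\mapsto(U_if)_i\in\ell_\tau(E)$, the left inequality gives (2.1) and the right one gives (2.2). The constants do not depend on $m$, which contradicts Theorem 2.2. □

## References

[BDKY] R. G. Baraniuk, R. A. DeVore, G. Kyriazis, and X. M. Yu, Near best tree approximation, *Adv. Comput. Math.* **16**(2002), 357–373.

[BPP] I. Benjamini, R. Pemantle, and Y. Peres, Martin capacity for Markov chains, *Ann. Probab.* **23**(1995), 1332–1346.

[BDDP] P. Binev, W. Dahmen, R. DeVore, and P. Petrushev, Approximation classes for adaptive methods, *Serdica Math. J.* **28**(2002), 391–416.

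[BD] P. Binev and R. DeVore, Fast computation in adaptive tree approximation, *Numer. Math.* **97**(2004), 193–217.

[Bo] J. Bourgain, Extension of a result of Benedek, Calderón and Panzone, *Ark. Mat.* **22**(1984), 91–95.

[CDDD] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, Tree approximation and optimal encoding, *Appl. Comput. Harmon. Anal.* **11**(2001), 192–226.

[DJP] R. DeVore, B. Jawerth, and V. Popov, Compression of wavelet decompositions, *Amer. J. Math.* **114**(1992), 737–785.

[DL] R. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[Ga] T. Gantumur, Convergence rates of adaptive methods, Besov spaces, and multilevel approximation, *Found. Comput. Math.* **17**(2017), 917–956.

[GM] F. Gaspoz and P. Morin, Approximation classes for adaptive higher order finite element approximation, *Math. Comp.* **83**(2014), 2127–2160.

[K1] N. J. Kalton, Convexity, type and the three space problem, *Studia Math.* **69**(1981), 247–287.

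[K2] N. J. Kalton, Differentials of complex interpolation processes for Köthe function spaces, *Trans. Amer. Math. Soc.* **333**(1992), 479–529.

[Ly] R. Lyons, Random walks, capacity and percolation on trees, *Ann. Probab.* **20**(1992), 2043–2088.

[Pe] P. Petrushev, Direct and converse theorems for spline and rational approximation and Besov spaces, in *Function Spaces and Applications*, Lecture Notes in Math. **1302**, Springer, 1988, 363–377.

[Ru] J. L. Rubio de Francia, Martingale and integral transforms of Banach space valued functions, in *Probability and Banach Spaces*, Lecture Notes in Math. **1221**, Springer, 1986, 195–222.

[VY] M. Veraar and I. Yaroslavtsev, Pointwise properties of martingales with values in Banach function spaces, in *High Dimensional Probability VIII*, Birkhäuser, 2019.

[YB] X. Yan and J. Bien, Hierarchical sparse modeling: a choice of two group lasso formulations, *Statist. Sci.* **32**(2017), 531–560.
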